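\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Poisson parts of sums and the Hermite limit theorem for light-tailed counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the theory of discrete stability, a sum of counts is centered by removing an independent Poisson summand, but such a summand need not exist. Under a regularity condition on the tail, which admits both light and heavy tails, we show that the largest Poisson summand of a thinned sum of i.i.d.\ counts grows at a rate given by an explicit infimum over the complex plane. For regular distributions with an exponential moment, and outside one boundary case, we then determine exactly when the discrete central limit theorem holds. The distribution must be overdispersed, and its centered factorial moment generating function must attain its maximum modulus on the positive axis. For example, a zero-inflated Poisson distribution is attracted to a Hermite law if and only if its inflation probability is at least one half. We also disprove Townes's conjecture that Poisson mixtures of real-valued infinitely divisible distributions are discretely infinitely divisible.
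\end{abstract}

\tableofcontents

\section{Introduction}

The central limit theorem normalizes a sum by scaling and centering, and neither operation preserves the nonnegative integers. Steutel and van Harn \cite{svh} used binomial thinning $a\circ X$ in place of scaling. Townes \cite{townes} and Aldridge \cite{aldridge} added Poisson translation in place of shifting, and obtained broadly discrete stable distributions among which the Hermite law plays the part of the Gaussian. To justify that role, one needs to know which count distributions the Hermite law attracts. Let $S_n$ be a sum of $n$ independent copies of an overdispersed count variable $X$ with mean $m$. J{\o}rgensen and Kokonendji \cite{jk} showed that the generating function of the formal expression
\begin{equation}
\label{eq:zn}
Z_n=n^{-1/2}\circ S_n\ominus\big(m\sqrt n-\delta\big)
\end{equation}
converges to that of a Hermite law, where $\ominus\, b$ removes an independent Poisson summand of mean $b$. However, Poisson subtraction is a deconvolution, and it can produce negative probabilities. If $X$ is bounded, no positive amount can ever be subtracted. The law of thin numbers \cite{hjk} does not help, since it says that thinned sums are close to Poisson laws, not that they contain Poisson summands. The discrete central limit theorem therefore rests on a more basic question: how large a Poisson summand does a sum of counts contain? The answer is immediate for compound Poisson distributions, but to our knowledge no general answer has been given.

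Here we answer this question for distributions with regular tails (Definition \ref{def:regular}), a class that includes the usual light and heavy tailed count models and their zero-inflated versions. For fixed $a\in(0,1)$, the largest Poisson summand of $a\circ S_n$ has mean $na\,c(a)+o(n)$. The constant $c(a)$ measures how quickly the modulus of the probability generating function (PGF) $G$ of $X$ falls off along circles centered at $1-a$ (Theorem \ref{thm:part}). Some condition on the tail is unavoidable (Proposition \ref{prop:sparse}). When $X$ also has an exponential moment, our estimates are precise enough to decide whether \eqref{eq:zn} exists. Outside one boundary case, $X$ is attracted to a Hermite law if and only if it is overdispersed and
\begin{equation}
\label{eq:ridge}
\big|G(1+w)e^{-mw}\big|\leq G(1+|w|)e^{-m|w|}
\end{equation}
throughout the disc in which the series for $G(1+w)$ converges (Theorem \ref{thm:clt}). This has no counterpart in the classical theorem, where a finite variance is enough. For mixed Poisson distributions it says that the mixing distribution is skewed to the right in a strong sense. Finally, Proposition \ref{prop:conj} gives an explicit counterexample to the conjecture on infinite divisibility posed in \cite{townes}.

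Inequalities like \eqref{eq:ridge} are called ridge inequalities, and they are a classical necessary condition in the decomposition of distributions \cite{lo}. The closest sufficiency results concern polynomials whose high powers have nonnegative coefficients, and are due to De Angelis \cite{deangelis}, Bergweiler, Eremenko and Sokal \cite{bes}, and Michelen and Sahasrabudhe \cite{ms}. Like those authors we use the saddle point method \cite{hayman}. In our setting each power has infinitely many coefficients, and some of them have no saddle point. In addition, the central limit theorem requires subtracting a mean of order $\sqrt n$ with a bounded remainder, even when \eqref{eq:ridge} is not strict.

\section{Preliminaries}

Throughout, $X$ is a count variable with probabilities $p_x=\Pr(X=x)$ and mean $m\leq\infty$, and $S_n$ is the sum of $n$ independent copies of $X$. Its PGF $G$ has radius of convergence $R\in[1,\infty]$. We call $X$ \textit{light-tailed} if $R>1$. The letter $C$ denotes a positive constant that does not depend on $n$ and may change from line to line. We write $f\asymp g$ if $g/C\leq f\leq Cg$.

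\subsection{Binomial thinning and Poisson subtraction}

\begin{definition}\cite{svh,jk}
For $a\in(0,1]$, the \textit{thinning} $a\circ X$ has PGF $G(1-a+az)$. For a count variable $Y$ with PGF $G_Y$ and $b\in\mathbb{R}$, we say that $Y\ominus b$ \textit{exists} if $G_Y(z)e^{-b(z-1)}$ has nonnegative Taylor coefficients. In that case $Y\ominus b$ is the count variable with this PGF.
\end{definition}

Thinning is performed before subtraction. The values of $b$ for which $Y\ominus b$ exists form a closed half-line containing $(-\infty,0]$.

\begin{definition}
The \textit{Poisson part} $\beta(Y)$ is the largest $b$ for which $Y\ominus b$ exists.
\end{definition}

A count distribution is discretely infinitely divisible (DID) if and only if $\log G_Y(z)=\sum_{j\geq1}\omega_j(z^j-1)$ with all $\omega_j\geq0$ \cite{feller}. In this case $\beta(Y)=\omega_1$. The \textit{Hermite law} $\mathcal{DS}(2,\gamma,\delta)$ has PGF $\exp\big(\delta(z-1)+\gamma(z-1)^2\big)$, where $\gamma>0$ and $\delta\geq2\gamma$. Substituting $w=az$ shows that $a\circ S_n\ominus a\lambda$ exists if and only if
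\begin{equation}
\label{eq:F}
F(w)=G(1-a+w)^n e^{-\lambda w}
\end{equation}
has nonnegative Taylor coefficients. The radius of convergence of $F$ is $R_a=R-1+a$.

\subsection{Ridge constants}

\begin{definition}
Let $a\in[0,1]$ with $R_a>0$, and put
\[Q_a(r,\theta)=\frac{\log G(1-a+r)-\log\big|G(1-a+re^{i\theta})\big|}{r(1-\cos\theta)}.\]
The \textit{ridge constant} of $X$ at $a$ is
\[c(a)=\inf\{Q_a(r,\theta):0<r<R_a,\ 0<\theta\leq\pi\}.\]
If $R$ and $G(R)$ are finite, we also put $\bar c(a)=\inf_{0<\theta\leq\pi}Q_a(R_a,\theta)$.
\end{definition}

Clearly $c(a)\geq0$, and $\bar c(a)\geq c(a)$ by continuity. We will use the following estimate several times. Suppose $f$ has real Taylor coefficients and is analytic and bounded by $\|f\|$ on $|w|\leq2r_0$. Cauchy's inequalities and $1-\cos j\theta\leq j^2(1-\cos\theta)$ give
\begin{equation}
\label{eq:small}
\left|\frac{f(r)-\re f(re^{i\theta})}{r(1-\cos\theta)}-f'(0)\right|\leq C\|f\|r,\qquad 0<r\leq r_0,
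\end{equation}
where $C$ depends only on $r_0$.

\begin{lemma}
\label{lem:upper}
If $G(1-a)>0$, then $c(a)\leq G'(1-a)/G(1-a)$. For every $n$ and $a\in(0,1]$,
\[\beta(a\circ S_n)\leq na\,c(a).\]
\end{lemma}
\begin{proof}
For the first claim, let $r\downarrow0$ in \eqref{eq:small} with $f(w)=\log G(1-a+w)$. If $F$ has nonnegative coefficients, then $|F(re^{i\theta})|\leq F(r)$, which says that $\lambda\leq nQ_a(r,\theta)$.
\end{proof}

In particular $c(0)\leq m$ when $X$ is light-tailed, and equality holds exactly when \eqref{eq:ridge} holds for all $|w|<R-1$.

\subsection{Regular tails}

\begin{definition}
\label{def:regular}
$X$ is \textit{regular} if it satisfies at least one of the following.
\begin{enumerate}[label=(R\arabic*)]
\item There is a constant $A$ such that $\Pr(x\leq X\leq Ax)\geq e^{-Ax}$ for all large $x$.
\item There is a positive log-concave sequence $(q_x)_{x\geq0}$ such that $p_x\asymp q_x$ for all large $x$.
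\end{enumerate}
$X$ is \textit{steep} if $R=\infty$ or $G'(R)=\infty$.
\end{definition}

Condition (R1) implies $R<\infty$. It holds whenever $p_x^{1/x}$ has a positive limit, as for negative binomial and Poisson-inverse Gaussian distributions, and it holds for power law tails. Condition (R2) holds for finite Poisson mixtures and Conway-Maxwell-Poisson distributions. Neither condition is affected by zero inflation. Condition (R2) implies steepness: if $R<\infty$, then $q_{x+1}/q_x$ decreases to $1/R$, so $q_xR^x$ is nondecreasing and $G(R)=\infty$.

\section{The Poisson part of a sum}

\subsection{Rate of growth}

The obstruction in Lemma \ref{lem:upper} is asymptotically the only one.

\begin{theorem}
\label{thm:part}
Let $X$ be regular and $a\in(0,1)$. Then
\[\lim_{n\to\infty}\frac{\beta(a\circ S_n)}{n}=a\,c(a).\]
If $X$ is also steep, then $\beta(a\circ S_n)=na\,c(a)+O(\sqrt n)$. Under (R2) this also holds for $a=1$, that is, without thinning.
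\end{theorem}

We deduce this from a statement in which $a$ may vary with $n$.

\begin{proposition}
\label{prop:main}
Let $X$ be regular. Let $n\to\infty$ along any sequence, and let $a\in(0,1)$ and $\lambda$ depend on $n$ in such a way that
\[a\to a_*<1,\qquad R_{a_*}>0,\qquad \frac{\lambda}{n}\to\lambda_*>0,\qquad \frac{nc(a)-\lambda}{\sqrt n}\to\infty.\]
If $X$ is not steep, assume also that $\lambda_*<\bar c(a_*)$. Then $a\circ S_n\ominus a\lambda$ exists for all large $n$. If (R2) holds and $p_0>0$, the same is true with $a=a_*=1$.
\end{proposition}

Appendix \ref{sec:proof} contains the proof.

\begin{proof}[Proof of Theorem \ref{thm:part}]
The upper bound is Lemma \ref{lem:upper}, so we may assume $c(a)>0$. If $a=1$ we may assume $p_0>0$, because dividing $G$ by a power of $z$ changes neither $\beta(S_n)$ nor $c(1)$. Proposition \ref{prop:main} with $\lambda=(1-\epsilon)nc(a)$ gives the limit. Now let $X$ be steep and put $d_n=nc(a)-\beta(a\circ S_n)/a$. If $d_n/\sqrt n\to\infty$ along a subsequence, the proposition applies with $\lambda=nc(a)-\min(d_n/2,n^{2/3})$. This contradicts $a\lambda>\beta(a\circ S_n)$.
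\end{proof}

\subsection{Strong thinning}

For the central limit theorem we need $c(a)$ to within $O(a)$ as $a\to0$. This requires an estimate that is uniform over circles of all radii.

\begin{proposition}
\label{prop:shift}
If $X$ is light-tailed, then $c(0)-Ca\leq c(a)\leq c(0)$ for all $a\in(0,1]$.
\end{proposition}
\begin{proof}
Let $0<r<R-1$. On the circle with center $1-a$ and radius $r+a$, the modulus of $G(z)e^{-c(a)z}$ is largest at $z=1+r$. By the maximum principle the same bound holds on the enclosed circle $|z-1|=r$. Hence $c(a)\leq c(0)$.

For the lower bound we may assume $a$ is small. For a sufficiently small fixed $r_0$, the function $\log G(1-a+w)-\log G(1+w)$ is analytic and $O(a)$ on $|w|\leq2r_0$. By \eqref{eq:small}, $Q_a(r,\theta)\geq c(0)-Ca$ for $r\leq r_0$.

Now let $a<r_0<r<R_a$, put $\rho=1-a+r$, and write $z=\rho-1/\zeta$ with $\zeta=\xi+iy$. The circle with center $\rho-d$ and radius $d$ corresponds to the line $\xi=1/(2d)$. So the circles through $\rho$ with centers $0$ and $1$ correspond to $\xi_0=1/(2\rho)$ and $\xi_1=1/(2\rho-2)$. On the strip $\xi_0\leq\xi\leq\xi_1$, define
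\[u=\log\frac{|G(z)|}{G(\rho)},\qquad P=\rho-\re z=\frac{\xi}{\xi^2+y^2},\qquad h=\frac{\xi_1^3-\xi^3}{\xi_1^3-\xi_0^3}.\]
The function $u$ is subharmonic, with $u\leq0$ on the left edge and $u\leq-c(0)P$ on the right edge. Since $P$ is harmonic and $\xi P$ is nondecreasing in $\xi$,
\[\Delta(hP)=-\frac{6\xi}{\xi_1^3-\xi_0^3}\,\frac{\partial(\xi P)}{\partial\xi}\leq0.\]
Thus $u+c(0)(1-h)P$ is subharmonic, is nonpositive on both edges, and tends to zero at infinity. It is therefore nonpositive throughout the strip. On the line $\xi=1/(2r)$ we have $z=1-a+re^{i\theta}$, $P=r(1-\cos\theta)$, and
\[h=\frac{1-(1-a/r)^3}{1-(1-1/\rho)^3}\leq\frac{3a\rho}{r}\leq3a\left(1+\frac1{r_0}\right).\]
Hence $Q_a(r,\theta)\geq c(0)(1-h)\geq c(0)-Ca$.
\end{proof}

\subsection{The need for a tail condition}

\begin{proposition}
\label{prop:sparse}
There is a steep, light-tailed $X$ such that $c(a)>0$ for all $a<1$, but $\beta(a\circ S_n)=0$ for all $n$ and $a$.
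\end{proposition}
\begin{proof}
Let $G(z)$ be proportional to $\sum_j(z/2)^{x_j}$, where $0=x_0<x_1=1<x_2<\cdots$, and let $G_j$ be the partial sum up to index $j$. Then $R=2$, $G(R)=\infty$, and $G'/G$ is bounded below by some $\epsilon>0$ on $[0,2)$. With $\rho=1-a+r$ and $z=1-a+re^{i\theta}$, we have $|G(z)|\leq G(|z|)$ and $\rho-|z|\geq(1-a)r(1-\cos\theta)/\rho$. Hence $c(a)\geq(1-a)\epsilon/2$.

The function $G_j(1-1/l+w)^ne^{-w/j}$ is positive at zero and tends to zero as $w\to+\infty$, so it has a negative Taylor coefficient. Select one for each pair $n,l\leq j$. Choose $x_{j+1}$ so large that these finitely many coefficients stay negative whatever terms are added later. Then $\beta(a\circ S_n)=0$ whenever $a=1/l$. Further thinning preserves the existence of a nonzero Poisson summand, so the same holds for all $a$.
\end{proof}

\section{The Hermite limit theorem}

\subsection{A necessary and sufficient condition}

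\begin{definition}
$X$ is \textit{attracted to a Hermite law} if there are $a_n\in(0,1]$ and $b_n\in\mathbb{R}$ such that $a_n\circ S_n\ominus b_n$ exists for all large $n$ and converges in distribution to some $\mathcal{DS}(2,\gamma,\delta)$ with $\gamma>0$.
\end{definition}

\begin{theorem}
\label{thm:clt}
Let $X$ be light-tailed and regular. If $X$ is not steep, assume that $\bar c(0)\neq m$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $X$ is attracted to a Hermite law.
\item $\var X>m$, and the ridge inequality \eqref{eq:ridge} holds for all complex $w$ with $|w|<R-1$.
\end{enumerate}
In this case, for every sufficiently large $\delta$, the variable $Z_n$ in \eqref{eq:zn} exists for all $n$ and converges in distribution to $\mathcal{DS}\big(2,(\var X-m)/2,\delta\big)$. The implication from (i) to (ii) holds for every light-tailed $X$.
\end{theorem}
\begin{proof}
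Put $H(t)=\log G(1-t)+mt$, so that $H(t)=(\var X-m)t^2/2+O(t^3)$. The generating function of $a_n\circ S_n\ominus b_n$ at $z=1-t$ is
\begin{equation}
\label{eq:normalized}
\exp\big(nH(a_nt)-\delta_nt\big),\qquad \delta_n=na_nm-b_n.
\end{equation}

\textbf{Necessity.} If (i) holds, then $nH(a_nt)-\delta_nt\to\gamma t^2-\delta t$ for $t\in[0,1/2]$. Consequently
\[n\big[H(a_nt)-2H(a_nt/2)\big]\to\gamma t^2/2.\]
So $H$ is not identically zero, and $H(t)\sim dt^j$ at zero for some $j\geq2$ and $d\neq0$. Since $H(t)-2H(t/2)\sim d(1-2^{1-j})t^j$, the sequence $a_n$ has no positive limit point. Comparing powers of $t$ now gives $j=2$ and $na_n^2d\to\gamma$. Therefore $\var X>m$, $na_n\to\infty$ and $\delta_n\to\delta$. Lemma \ref{lem:upper} and Proposition \ref{prop:shift} give $b_n\leq na_nc(0)$, so $na_n(m-c(0))\leq\delta_n$. This forces $c(0)=m$, which is \eqref{eq:ridge}.

\textbf{Sufficiency.} If (ii) holds, then $c(0)=m$. If $X$ is not steep, it follows that $\bar c(0)>m$. Take $a=n^{-1/2}$ and put $d_n=m\sqrt n-\beta(a\circ S_n)$. Suppose $d_n\to\infty$ along a subsequence, and let $\lambda=mn-\sqrt n\min(d_n/2,n^{1/4})$. By Proposition \ref{prop:shift},
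\[\frac{nc(a)-\lambda}{\sqrt n}\geq\min(d_n/2,n^{1/4})-C\to\infty.\]
Proposition \ref{prop:main} applies with $a_*=0$ and $\lambda_*=m$, and contradicts $a\lambda>\beta(a\circ S_n)$. Hence $\sup_nd_n<\infty$, and $Z_n$ exists for all $n$ whenever $\delta\geq\sup_nd_n$. Its limit is read off from \eqref{eq:normalized}.
\end{proof}

\subsection{Mixed Poisson distributions}

Suppose $X$ is conditionally Poisson with a random mean $\Lambda\geq0$. Then $G(1+w)=\E e^{w\Lambda}$, and the complex variable can be eliminated.

\begin{corollary}
\label{cor:mixed}
Let $X$ be a light-tailed Poisson mixture, and put $K(t)=\log\E e^{t\Lambda}$. Then
\[c(0)=\inf_{0<r<R-1}\frac{K(r)-K(-r)}{2r}.\]
Under the assumptions of Theorem \ref{thm:clt}, $X$ is attracted to a Hermite law if and only if $\Lambda$ is nondegenerate and
\begin{equation}
\label{eq:sinh}
\E\sinh\big(r(\Lambda-m)\big)\geq0\qquad\text{for all }0<r<R-1.
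\end{equation}
\end{corollary}
\begin{proof}
Since $|\E e^{w\Lambda}|\leq e^{K(\re w)}$ and $K$ is convex,
\[Q_0(r,\theta)\geq\frac{K(r)-K(r\cos\theta)}{r-r\cos\theta}\geq\frac{K(r)-K(-r)}{2r}=Q_0(r,\pi).\]
The inequality $Q_0(r,\pi)\geq m$ is \eqref{eq:sinh}, and $\var X-m=\var\Lambda$.
\end{proof}

Condition \eqref{eq:sinh} holds if all odd central moments of $\Lambda$ are nonnegative, and fails if the third is negative. This settles two familiar models.

\textbf{Zero-inflated Poisson.} Let $\Lambda=0$ with probability $\omega\in(0,1)$ and $\Lambda=\nu>0$ otherwise. Condition (R2) holds. For odd $j$, the $j$th central moment is $\nu^j\omega(1-\omega)\big[\omega^{j-1}-(1-\omega)^{j-1}\big]$. So $X$ is attracted to a Hermite law if and only if $\omega\geq1/2$.

\textbf{Poisson-beta.} Let $\Lambda=\nu U$, where $U\sim Beta(u,v)$ has mean $\mu=u/(u+v)$. Here $p_x\asymp\nu^x/\Gamma(x+1+v)$, so (R2) holds. Integration by parts shows that the central moments of $U$ satisfy
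\[(u+v+j)\mu_{j+1}=j\big[(1-2\mu)\mu_j+\mu(1-\mu)\mu_{j-1}\big].\]
They are all nonnegative if $\mu\leq1/2$, and $\mu_3<0$ otherwise. So $X$ is attracted to a Hermite law if and only if $u\leq v$.

\section{Real-valued mixing and infinite divisibility}

When $X$ is a Poisson mixture, $Z_n$ is the Poisson mixture with mixing variable $\delta+n^{-1/2}\sum_{i\leq n}(\Lambda_i-m)$. For nondegenerate $\Lambda$ and large $n$ this variable takes negative values, so Corollary \ref{cor:mixed} is an existence theorem for the real-valued mixing distributions of \cite{townesmix}. Townes \cite{townes} conjectured that whenever a real-valued infinitely divisible distribution gives a valid Poisson mixture, that mixture is DID. This is false. The reason is a phenomenon that goes back to L\'evy \cite{levy}: a power series with a negative coefficient can have an exponential with none.

\begin{proposition}
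\label{prop:conj}
Let $\Gamma_1$ and $\Gamma_9$ be independent gamma variables with unit scale and shapes $1$ and $9$. Then
\[\Lambda=\tfrac{27}{4}+\Gamma_1-\tfrac15\Gamma_9\]
is infinitely divisible, and $\E e^{(z-1)\Lambda}$ is a valid PGF that is not DID.
\end{proposition}
\begin{proof}
Gamma distributions are infinitely divisible, hence so is $\Lambda$. We have
\[\E e^{(z-1)\Lambda}=\frac{e^{27(z-1)/4}}{2-z}\left(\frac{5}{4+z}\right)^9.\]
The coefficient of $z^3$ in the logarithm is $1/24-9/192<0$, so it remains to prove validity. With $z=2u$, the function is a positive multiple of
\[(1-u^2/4)^{-9}\big[(1-u/2)d(u)\big]^9,\qquad d(u)=e^{3u/2}(1-u)^{-1/9}=\sum_jd_ju^j.\]
It suffices to show that $d_{j+1}\geq d_j/2$ for all $j$. Logarithmic differentiation gives
\[(j+1)d_{j+1}=\tfrac32d_j+\tfrac19(d_0+\cdots+d_j)=\big(j+\tfrac{29}{18}\big)d_j-\tfrac32d_{j-1}.\]
The first expression settles $j\leq2$. It also settles $j=3$, because $d_0=1$, $d_1=29/18$, $d_2=877/648$ and $d_3<1$. For $j\geq4$, induction and the second expression give $(j+1)d_{j+1}\geq(j-25/18)d_j\geq(j+1)d_j/2$.
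\end{proof}

\section{Discussion}

For regular distributions, the ridge constant gives the asymptotic amount of Poisson variation that can be split off from a thinned sum. For light tails, outside the boundary case, the Hermite limit theorem holds when this constant equals the whole mean and the distribution is overdispersed, and it fails otherwise. The examples show that both outcomes occur inside standard two- and three-parameter models.

Several questions are not settled here. Theorem \ref{thm:part} covers heavy tails, but Theorem \ref{thm:clt} does not, because \eqref{eq:ridge} is empty when $R=1$. We have also excluded non-steep distributions with $\bar c(0)=m$, for which we expect finer properties of the tail to matter. Our proof shows that $Z_n$ exists for all large $\delta$, but does not identify the least such $\delta$. Finally, it would be interesting to find the analog of Theorem \ref{thm:part} for vectors of counts, where a separate Poisson amount can be removed from each coordinate.

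\begin{thebibliography}{99}
\bibitem{aldridge} M. Aldridge. Discrete broadly stable distributions. arXiv:2509.12070, 2025.
\bibitem{bes} W. Bergweiler, A. Eremenko, and A. Sokal. Roots of polynomials with positive coefficients. Preprint, 2013.
\bibitem{deangelis} V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. \textit{Int. J. Math. Math. Sci.}, (16):1003--1025, 2003.
\bibitem{dz} A. Dembo and O. Zeitouni. \textit{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{feller} W. Feller. \textit{An Introduction to Probability Theory and Its Applications}, volume 1. Wiley, 3rd edition, 1968.
\bibitem{glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \textit{Ann. Inst. Fourier}, 13:203--210, 1963.
\bibitem{hjk} P. Harremo\"es, O. Johnson, and I. Kontoyiannis. Thinning, entropy, and the law of thin numbers. \textit{IEEE Trans. Inform. Theory}, 56:4228--4244, 2010.
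\bibitem{hayman} W. K. Hayman. A generalisation of Stirling's formula. \textit{J. Reine Angew. Math.}, 196:67--95, 1956.
\bibitem{jk} B. J{\o}rgensen and C. C. Kokonendji. Discrete dispersion models and their Tweedie asymptotics. \textit{AStA Adv. Stat. Anal.}, 100:43--78, 2016.
\bibitem{kl} B. Klartag and J. Lehec. Poisson processes and a log-concave Bernstein theorem. \textit{Studia Math.}, 247:85--107, 2019. arXiv:1802.04176.
\bibitem{levy} P. L\'evy. Sur les exponentielles de polyn\^omes et sur l'arithm\'etique des produits de lois de Poisson. \textit{Ann. Sci. \'Ecole Norm. Sup.}, 54:231--292, 1937.
\bibitem{lo} Yu. V. Linnik and I. V. Ostrovskii. \textit{Decomposition of Random Variables and Vectors}. American Mathematical Society, 1977.
\bibitem{ms} M. Michelen and J. Sahasrabudhe. A characterization of polynomials whose high powers have non-negative coefficients. \textit{Discrete Analysis}, 2020. arXiv:1910.06890.
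\bibitem{svh} F. W. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. \textit{Ann. Probab.}, 7:893--899, 1979.
\bibitem{townesmix} F. W. Townes. Mixed Poisson families with real-valued mixing distributions. arXiv:2407.17614, 2024.
\bibitem{townes} F. W. Townes. Broadly discrete stable distributions. arXiv:2509.05497, 2025.
\end{thebibliography}

\newpage
\appendix
\section{Proof of Proposition \ref{prop:main}}
\label{sec:proof}

All quantities may depend on $n$ unless they are called fixed. We write $[w^k]F$ for the $k$th Taylor coefficient of $F$.

\subsection{A saddle point lemma}

The following lemma allows the variance to be much smaller than the bound on the higher derivatives. The third derivative is controlled by convexity, as in Glaeser's inequality \cite{glaeser}.

\begin{lemma}
\label{lem:saddle}
Let $F$ be a power series with real coefficients, let $r>0$ be less than its radius of convergence, and let $k$ be an integer. Put $\chi(\theta)=e^{-ik\theta}F(re^{i\theta})/F(r)$. Suppose that $\eta\in(0,1]$ and $T,M>0$ satisfy $T^2/M\to\infty$, and that
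\begin{enumerate}[label=(\alph*)]
\item $\Psi(\zeta)=\log F(re^\zeta)$ is analytic with $|\Psi''|\leq M/\eta^2$ on $|\zeta|<2\eta$, is real and convex on $(-2\eta,2\eta)$, and has $\Psi'(0)=k$;
\item $|\chi(\theta)|\leq\exp(-T\theta^2/\eta^2)$ for $|\theta|\leq\eta$;
\item $\eta^{-1}\sqrt M\int_{\eta\leq|\theta|\leq\pi}|\chi(\theta)|\,d\theta\to0$.
\end{enumerate}
Then $[w^k]F\sim F(r)r^{-k}\big(2\pi\Psi''(0)\big)^{-1/2}$. In particular, $[w^k]F$ is eventually positive.
\end{lemma}
\begin{proof}
Put $\psi(\zeta)=\Psi(\eta\zeta)$ and $B=\psi''(0)$. Conditions (a) and (b) give $2T\leq B\leq M$, so $B^2/M\to\infty$. By Cauchy's inequalities, $|\psi^{(4)}|\leq2M$ on $|\zeta|\leq1$. Hence $0\leq\psi''(x)\leq B+\psi'''(0)x+Mx^2$ on $[-1,1]$. Taking $x=\pm\sqrt{B/M}$ gives $|\psi'''(0)|\leq2\sqrt{BM}$. For real $|t|\leq1$,
\[\left|\log\chi(\eta t)+\tfrac12Bt^2+\tfrac i6\psi'''(0)t^3\right|\leq\tfrac1{12}Mt^4.\]
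It follows that $\chi(\eta y/\sqrt B)\to e^{-y^2/2}$ for fixed $y$, and that $|\chi(\eta t)|\leq e^{-Bt^2/3}$ for $t^2\leq B/M$. By dominated convergence, $\sqrt B\int_{t^2\leq B/M}\chi(\eta t)\,dt\to\sqrt{2\pi}$. With $v=B/T\geq2$, condition (b) gives
\[\sqrt B\int_{B/M\leq t^2\leq1}|\chi(\eta t)|\,dt\leq\sqrt{2\pi v}\,\exp\left(-\frac{vT^2}{2M}\right)\to0.\]
The remaining angles are negligible by (c). Cauchy's formula $[w^k]F=(2\pi)^{-1}F(r)r^{-k}\int_{-\pi}^\pi\chi(\theta)\,d\theta$ completes the proof.
\end{proof}

\subsection{Reduction to four cases}

Let $F$ be as in \eqref{eq:F}, and write
\[g(w)=G(1-a+w),\qquad \varphi(\theta)=\frac{g(re^{i\theta})}{g(r)},\qquad c=c(a),\qquad s=nc-\lambda,\qquad R_*=R_{a_*}.\]
By assumption $s/\sqrt n\to\infty$. Also $c\asymp1$, by Lemma \ref{lem:upper} and $c\geq\lambda/n$. The definition of $c$ says that $|\varphi(\theta)|\leq e^{-cr(1-\cos\theta)}$. Therefore, for all $r<R_a$,
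\begin{equation}
\label{eq:basic}
|\chi(\theta)|=|\varphi(\theta)|^ne^{\lambda r(1-\cos\theta)}\leq|\varphi(\theta)|^{s/c}\leq e^{-sr(1-\cos\theta)}.
\end{equation}
So both $F(w)$ and $F(w)e^{-sw}$ attain their maximum modulus on the positive axis. By the three circles theorem, $\log F(e^x)$ is convex. Thus $I(r)=rF'(r)/F(r)$ is nondecreasing with $I(0)=0$, and the maximum principle gives $I(r)\geq sr$. In particular $L=F'(0)/F(0)$ satisfies $s\leq L\leq Cn$.

Suppose the proposition fails. Then along a subsequence there are indices $k$ with $[w^k]F<0$. We pass to further subsequences freely. Each Taylor coefficient of $\log F$ of fixed order at least two is $O(n)=o(L^2)$. So $F(w/L)/F(0)$ converges coefficientwise to $e^w$, and we must have $k\to\infty$.

If $k\leq I(r_1)$ along a subsequence for some fixed $r_1<R_*$, we are in Case 1. Otherwise $k>I(r_1)$ eventually, for every fixed $r_1<R_*$. Under (R2) this is Case 2. If only (R1) holds, we may assume that $k/n$ tends either to infinity (Case 3) or to a finite limit (Case 4). In each case we show that $[w^k]F\geq0$ for large $n$, which is a contradiction.

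\subsection{Case 1: an interior saddle point}

Choose $r\in(0,r_1]$ with $I(r)=k$. The functions $\log g$ are analytic and uniformly bounded on a fixed convex complex neighborhood of $[0,r_1]$. For $r$ below a small fixed $r_0$, \eqref{eq:small} gives
\[|\chi(\theta)|\leq\exp\big(-r(L-Cnr)(1-\cos\theta)\big).\]
After increasing $C$ this also holds for $r\geq r_0$, since $L=O(n)$ and $|\chi|\leq1$. Combining it with \eqref{eq:basic},
\[|\chi(\theta)|\leq e^{-T_0(1-\cos\theta)},\qquad T_0=r\max(s,L-Cnr).\]
On the neighborhood above, $(\log F)'(w)=L+O(n|w|)$ and $(\log F)''(w)=O(n)$. So for a small fixed $\eta$, both $\Psi'$ and $\Psi''$ are
\[O(Lr+nr^2)=O(T_0+nr^2)\qquad\text{on }|\zeta|<2\eta.\]
Moreover $nr^2\leq nT_0^2/s^2=o(T_0^2)$. Since $\Psi'(0)=k\to\infty$, it follows that $T_0\to\infty$. Lemma \ref{lem:saddle} now applies with $T\asymp T_0$ and $M\asymp T_0+nr^2=o(T_0^2)$.

\subsection{Case 2: large indices under (R2)}

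Here $R=\infty$ or $G(R)=\infty$, so $I$ is unbounded. Choose $r<R_a$ with $I(r)=k$. Then $r\to R_*$. Let $Y$ have PGF $g(rz)/g(r)$, so that its characteristic function is $\varphi$. Define
\[u_y=r^y\sum_{x\geq y}\binom xy(1-a)^{x-y}q_x,\]
with $u_y=0$ for $y<0$. If a sequence $(v_x)$ is log-concave, then so is $y\mapsto\sum_x\binom xyv_x$ \cite[Proposition 3.5]{kl}. Hence $(u_y)$ is log-concave. By (R2), $\Pr(Y=y)$ is at most $Cu_y/\sum_ju_j$ for all $y$, and at least $u_y/(C\sum_ju_j)$ for all $y$ beyond a fixed point.

Let $y_0$ be a mode of $(u_y)$, and let $\ell$ be the least positive integer for which both $u_{y_0-\ell}$ and $u_{y_0+\ell}$ are at most $u_{y_0}/e$. By log-concavity, $u_y\leq u_{y_0}e^{1-|y-y_0|/\ell}$ for all $y$, and $u_y\geq u_{y_0}/e$ on $\ell$ consecutive integers. Thus $\sum_ju_j\asymp\ell u_{y_0}$, and
\begin{equation}
\label{eq:envelope}
\Pr(Y=y)\leq\frac C\ell e^{-|y-y_0|/\ell}.
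\end{equation}
Letting $\theta\to0$ in $|\varphi(\theta)|\leq e^{-cr(1-\cos\theta)}$ gives $cr\leq\var Y\leq C\ell^2$. So $\ell\to\infty$ if $R=\infty$. The same holds if $R<\infty$, because then $u_{y+1}/u_y\geq r/R_a\to1$.

Consequently $\Pr(Y=y)\geq1/(C\ell)$ on at least $\ell/2$ consecutive integers. The uniform distribution on these integers has a characteristic function of modulus at most $2\pi/(\ell|\theta|)$ for $|\theta|\leq\pi$. Hence $|\varphi(\theta)|\leq1-1/C$ for $4\pi/\ell\leq|\theta|\leq\pi$. For smaller $\theta$, apply $1-|\varphi(j\theta)|^2\leq j^2(1-|\varphi(\theta)|^2)$ with $j=\lceil4\pi/(\ell|\theta|)\rceil$. Together with Parseval's identity and \eqref{eq:envelope}, this gives
\begin{equation}
\label{eq:cf}
|\varphi(\theta)|\leq\exp\left(-\frac{\min(\ell^2\theta^2,1)}{C}\right)\quad(|\theta|\leq\pi),\qquad\int_{-\pi}^\pi|\varphi(\theta)|^2d\theta\leq\frac C\ell.
\end{equation}

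Take $\eta=\eta_0/\ell$ with a small fixed $\eta_0$. By \eqref{eq:envelope}, $|\E e^{\zeta(Y-y_0)}-1|\leq1/2$ for $|\zeta|\leq4\eta$. So $\log\E e^{\zeta Y}$ is analytic there, and its second derivative is $O(\ell^2)$ on $|\zeta|<2\eta$. Since $\lambda r\leq ncr=O(n\ell^2)$, condition (a) of Lemma \ref{lem:saddle} holds with $M\asymp n$. By \eqref{eq:basic} and \eqref{eq:cf}, condition (b) holds with $T\asymp s$, and the expression in (c) is $O(\sqrt n\,e^{-s/C})$. As $s^2/n\to\infty$, the lemma applies.

\subsection{Case 3: large indices under (R1)}

Here $k/n\to\infty$, and we compare terms directly. Put $\lambda'=(1-a)\lambda=o(k)$. Then
\begin{equation}
\label{eq:terms}
(1-a)^k[w^k]F=\sum_N\omega_NL_k(N),
\end{equation}
where $\omega_N=(1-a)^N\Pr(S_n=N)$ and $L_i(N)=[w^i](1+w)^Ne^{-\lambda'w}$. By (R1) and $a_*<1$, there is a fixed $A_1>0$ such that for every large $x$, some integer $y\geq x$ has $(1-a)^yp_y\geq e^{-A_1x}$. Fix $\tau=e^{-A_1-2}$, and fix $\epsilon\in(0,\tau)$ with $\epsilon(5+\log(1/\epsilon))\leq\tau$.

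\textbf{Terms with $N\geq(1+\epsilon)k$.} Differentiating $(1+w)^Ne^{-\lambda'w}$ gives
\[(i+1)L_{i+1}=(N-i-\lambda')L_i-\lambda'L_{i-1},\qquad L_{-1}=0,\quad L_0=1.\]
We claim that $(i+1)L_{i+1}\geq(1-\epsilon)(N-i)L_i>0$ for $0\leq i<k$. Indeed, $N-i\geq\epsilon k$, and the previous step of the induction gives $L_{i-1}\leq2L_i/\epsilon$. The claim follows because $\lambda'(1+2/\epsilon)\leq\epsilon^2k$ for large $n$. Thus
\begin{equation}
\label{eq:Llower}
L_k(N)\geq e^{-2\epsilon k}\binom Nk.
\end{equation}

\textbf{Terms with $N<(1+\epsilon)k$.} Put $t=(1+\epsilon)k-N$. Cauchy's inequality on the circle of radius $1/\epsilon$ gives
\begin{equation}
\label{eq:Lupper}
|L_k(N)|\leq\epsilon^{k-N}(1+\epsilon)^Ne^{\lambda'/\epsilon}\leq\epsilon^t\exp\big(\epsilon k(3+\log(1/\epsilon))\big).
\end{equation}
If $S_n=N$, then some summand is at most $N/n$. By a union bound, there is an integer $i\leq N/n$ with
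\[\Pr(S_n=N)\leq(N+n)\Pr(S_{n-1}=N-i)\leq3k\Pr(S_{n-1}=N-i).\]
Choose $y$ as above for $x=t+\tau k$, and put $N'=N-i+y$. For large $n$ we have $N'\geq(1+\tau)k$, and hence $\binom{N'}k\geq\tau^{-\tau k}$. Also $\omega_N\leq3ke^{A_1x}\omega_{N'}$. By \eqref{eq:Llower} and \eqref{eq:Lupper},
\begin{align*}
\omega_N|L_k(N)|&\leq3k\,(\epsilon e^{A_1})^t(\tau e^{A_1})^{\tau k}e^{\epsilon k(5+\log(1/\epsilon))}\,\omega_{N'}L_k(N')\\
&\leq3ke^{-\tau k}\,\omega_{N'}L_k(N').
\end{align*}
There are at most $2k$ such values of $N$. Their total absolute contribution to \eqref{eq:terms} is therefore at most $6k^2e^{-\tau k}$ times the sum of the terms with $N\geq(1+\epsilon)k$, all of which are nonnegative. Hence $[w^k]F\geq0$ for large $n$.

\subsection{Case 4: no interior saddle point}

Here $R<\infty$ and $k/n$ has a finite limit. Since $k>I(r_1)$ eventually for every $r_1<R_*$, the ratio $G'/G$ stays bounded as its argument increases to $R$. So $X$ is not steep. Let $X^*$ have PGF $G(Rz)/G(R)$. It has a finite mean and no exponential moment. Put
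\[q=R_a/R\to q_*>0,\qquad \mu=\lambda R_a,\qquad \mu_*=\lambda_*R_*,\]
and let $Y_1,\ldots,Y_n$ be independent copies of $q\circ X^*$, whose PGF is $g(R_az)/G(R)$. Then $[w^k]F$ has the sign of
\[f=[z^k]\ e^{-\mu(z-1)}\E z^{Y_1+\cdots+Y_n}.\]
Letting $r_1\uparrow R_*$ in $k>I(r_1)$ shows that $\lim(k+\mu)/n\geq q_*\E X^*$.

By Cram\'er's theorem \cite[Theorem 2.2.3]{dz}, the average of $n$ copies of $X^*$ satisfies the large deviation principle with rate function $x\mapsto\sup_t(tx-\log\E e^{tX^*})$. This function vanishes on $[\E X^*,\infty)$. Applying the law of large numbers to the thinning, we obtain, for each fixed $\delta>0$,
\begin{equation}
\label{eq:cramer}
\Pr\big(|Y_1+\cdots+Y_n-k-\mu|\leq\delta n/2\big)=e^{-o(n)}.
\end{equation}
We will condition on the large $Y_i$ and take the Poisson summand from the small ones.

\textbf{Truncation.} By assumption, $\mu_*<\bar\kappa:=\bar c(a_*)R_*$. Fix $\kappa\in(\mu_*,\bar\kappa)$, and fix $\epsilon>0$ with $(1-\epsilon)\kappa>\mu_*+\epsilon$. Let $Y'$ and $Y''$ be independent copies of $q_*\circ X^*$. The functions
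\[D_H(\theta)=\E\left[\frac{1-\cos\big(\theta(Y'-Y'')\big)}{1-\cos\theta}\,;\ Y'\leq H,\ Y''\leq H\right]\]
are continuous on $[0,\pi]$ and increase with $H$. By the definition of $\bar\kappa$, their limit is at least $(1-e^{-2\bar\kappa(1-\cos\theta)})/(1-\cos\theta)$ for $\theta>0$. It is at least $2\bar\kappa$ at zero, since $D_H(0)\geq D_H(\theta)$. By compactness, for all large $H$,
\begin{equation}
\label{eq:dini}
D_H(\theta)>\frac{1-e^{-2\kappa(1-\cos\theta)}}{1-\cos\theta}\qquad\text{on }[0,\pi].
\end{equation}
Let $J$ be the number of the $Y_i$ that exceed $H$, and let $W$ be their sum. Fix $H$ so large that \eqref{eq:dini} holds and, for large $n$,
\[\Pr(J>\epsilon n)\leq2^n\Pr(X^*>H)^{\epsilon n}\leq e^{-2\mu-n}.\]
Let $P$ be the PGF of $Y_1$ given $Y_1\leq H$. Conditioning only increases the left side of \eqref{eq:dini}, and the strict inequality survives a small change in the $H+1$ probabilities. Hence, for a small fixed $\eta$ and all large $n$,
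\[|P(e^{x+i\theta})|\leq P(e^x)e^{-\kappa(1-\cos\theta)},\qquad |x|\leq3\eta.\]
Let $f_j(l)$ be the coefficient of $z^l$ in $F_j(z)=P(z)^{n-j}e^{-\mu(z-1)}$, for $l\in\mathbb{Z}$. Then
\[f=\E f_J(k-W),\qquad |f_j(l)|\leq e^{2\mu}.\]

\textbf{Estimates for $j\leq\epsilon n$.} After decreasing $\eta$, the function $\log P(e^\zeta)$ is analytic and bounded on $|\zeta|\leq4\eta$, and
\[|F_j(e^{x+i\theta})|\leq F_j(e^x)e^{-\epsilon n(1-\cos\theta)},\qquad|x|\leq3\eta.\]
So $\Psi_j(x)=\log F_j(e^x)$ has $\Psi_j(0)=0$ and $\epsilon n\leq\Psi_j''\leq Cn$ on $[-3\eta,3\eta]$. Put $m_j=\Psi_j'(0)$.

If $|l-m_j|\leq\epsilon\eta n$, then $\Psi_j'(x)=l$ for some $|x|\leq\eta$. Lemma \ref{lem:saddle} applies at $r=e^x$ with $T\asymp M\asymp n$. It applies to every sequence of such pairs $(j,l)$, so uniformly over them
\[f_j(l)\geq\frac{e^{\Psi_j(x)-lx}}{C\sqrt n}\geq\frac1{C\sqrt n}\exp\left(-\frac{(l-m_j)^2}{2\epsilon n}\right).\]
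If $|l-m_j|>\epsilon\eta n$, use Cauchy's inequality $|f_j(l)|\leq e^{\Psi_j(x)-lx}$, where $x$ has the sign of $l-m_j$ and a small fixed modulus. This gives $|f_j(l)|\leq e^{-\sigma n}$ for a fixed $\sigma\in(0,1)$.

\textbf{Conclusion.} For fixed $\delta\in(0,\epsilon\eta)$, these bounds yield
\[f\geq\frac{e^{-\delta^2n/(2\epsilon)}}{C\sqrt n}\Pr\big(J\leq\epsilon n,\ |k-W-m_J|\leq\delta n\big)-e^{-\sigma n}-e^{-n}.\]
Given $(J,W)$, the variable $Y_1+\cdots+Y_n-W$ is a sum of independent variables in $[0,H]$, and its mean is $m_J+\mu$. By Hoeffding's inequality, it is within $\delta n/2$ of this mean except with exponentially small probability. So by \eqref{eq:cramer} the probability in the last display is $e^{-o(n)}$. Choosing $\delta^2<2\epsilon\sigma$ gives $f>0$ for large $n$. This finishes the last case and proves Proposition \ref{prop:main}. \qed

\end{document}
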